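# LUCE: Label-Optimal Certifiable LLM Evaluation via Learned Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labels does it take to certify an LLM's score? Current methods save labels by predicting the losses of unevaluated samples and by sampling where those predictions are uncertain. The classical optimality theory for this design assumes independent losses and unbiased estimators. It leaves open whether a different method can do much better when one label carries information about others.

We settle this question, up to polylogarithmic factors, for every target model and every form of prior knowledge. Let $V(n)$ be the smallest expected square of the *average posterior standard deviation* of the losses that can be reached with $n$ labels. Let $n^*$ be the first $n$ with $V(n)\le n\epsilon^2$. We prove that the budget needed for precision $\epsilon$ on pools of all sizes is $\tilde\Theta(n^*)$ for a point estimate, and $\tilde\Theta(n^*+1/\epsilon)$ for a confidence interval (CI) that is valid on every pool.

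The lower bounds cover all adaptive, randomized and biased procedures, under arbitrary dependence between losses. The upper bounds are attained by **LUCE** (**L**earned-**U**ncertainty **C**ertified **E**valuation), which learns a surrogate and a sampling distribution and then builds anytime-valid CIs. Consequently, any estimator that is accurate under a model of the losses can be replaced by a certificate that remains valid when that model is wrong, at the price of polylogarithmic factors and $\tilde O(1/\epsilon)$ further labels.

## 1 Introduction

Evaluating a large language model (LLM) requires reference answers or human judgments, and both are expensive. A common remedy is to impute unobserved losses with a surrogate, sample uncertain items more often, and remove the bias by inverse-probability weighting [1–4]. The CELEUS framework of Zhou et al. [1] turns this recipe into anytime-valid CIs for a fixed pool. Its authors identify the sampling rule that minimizes the variance of a single round. They leave open the optimality of the total label count and the principled choice of a sampling strategy.

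The underlying question is whether this recipe is the right one. Godambe and Joshi [5] answer it for independent losses and unbiased estimators. In LLM evaluation, however, an answer on one item changes our beliefs about many others. Item-response extrapolation [6], balanced sampling [7] and Bayesian quadrature [8] exploit such structure in quite different ways. They can make errors cancel in the average without predicting individual losses well, so they could conceivably need far fewer labels.

**Key Idea.** We show that such cancellation cannot help on random pools of all sizes. Split a pool by fair coin flips and run any estimator on both parts. The difference of the two estimated totals approximates a random signed sum of the losses. The estimator reads few labels, so a large set of other sign patterns would have led it to read the same ones. Those labels therefore predict many signed sums at once, which determines the loss vector outside a low-dimensional subspace. A few more labels resolve that subspace. Repeating this at a range of pool sizes yields both a surrogate and a map of where it is uncertain.

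**Technical Contributions.** Our main result, Thm. 4, characterizes the label complexity of estimation and of certification by one curve $V(n)$. It needs no independence, smoothness or convexity assumption, and its logarithmic factors do not depend on the pool size. The proof has two new components:

1. A reduction from estimating the mean loss to reconstructing the individual losses (Thm. 3), using ideas from communication complexity [9–11].
2. A sample-compression argument [12], applied to truncated posterior variances, that turns reconstruction on small pools into a sampling distribution on a large one (Lemma 9).

**Applications.** If the data follow one of $K$ candidate models, learning both the surrogate and the sampling rule adds only $\tilde O(\sqrt{\log K}/\epsilon)$ labels to the order of the known-model cost. If binary losses are within error $\eta$ of a class of VC dimension $d$, the worst-case complexity is $\tilde\Theta(\min\{\epsilon^{-2},\ \eta/\epsilon^2+\sqrt d/\epsilon\})$.

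## 2 Label Complexity of Evaluation: Setup and Overview

Fix a target LLM and a loss function. A *pool* is a list $D_N=((x_j,\ell_j))_{j=1}^N$. The input $x_j\in\mathcal X$ contains everything available for free, such as the prompt and the outputs of target and auxiliary models. The loss $\ell_j\in\mathcal L\subset[0,1]$ is revealed at the cost of one label. The quantity of interest is the pool risk
$$R_N=\frac1N\sum_{j=1}^N\ell_j .$$
We take $\mathcal X$ and $\mathcal L$ to be finite, with $0,1\in\mathcal L$. No bound depends on their sizes. An *$n$-label procedure* sees all the inputs and then reveals at most $n$ losses, chosen adaptively and possibly at random.

**Definition 1.** A *scenario* $\mathcal P$ is a nonempty set of exchangeable laws for a sequence of pairs $(x_j,\ell_j)$ of length $N_0\in\mathbb N\cup\{\infty\}$. For finite $N\le N_0$, the pool $D_N$ consists of the first $N$ pairs.

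A scenario records what the evaluator believes. It can be any family of i.i.d. laws, or a Bayesian model with latent variables shared across items. It can also be a fixed benchmark with an arbitrary joint prior on its losses, listed in random order.

**Definition 2.** The *estimation complexity* $n_{\rm est}(\epsilon)$ is the least $n$ such that, for every pool size $N$, some $n$-label procedure returns $\hat R\in[0,1]$ with
$$\sup_{P\in\mathcal P}\mathbb E_P(\hat R-R_N)^2\le\epsilon^2 .$$
The *certification complexity* $n_{\rm cert}(\epsilon,\alpha)$ is the least $n$ such that, for every pool size $N$, some $n$-label procedure returns $\hat R\in[0,1]$ and a radius $\rho\ge0$ with
$$\Pr(|\hat R-R_N|\le\rho)\ge1-\alpha\ \text{ for every fixed pool},\qquad \sup_{P\in\mathcal P}\mathbb E_P\,\rho^2\le\epsilon^2 .$$

An estimator may rely fully on the scenario. A certificate may rely on it only for its width.

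**Definition 3.** A *pilot* is a procedure that returns surrogate scores $\tilde\ell\in[0,1]^N$ and a strictly positive probability vector $p$ on $[N]$. Put
$$W=\sum_{j=1}^N\frac{(\ell_j-\tilde\ell_j)^2}{N^2p_j},\qquad V_N(n)=\inf_{n\text{-label pilots}}\ \sup_{P\in\mathcal P}\mathbb E_PW,\qquad V(n)=\sup_NV_N(n).$$
We call $V$ the *uncertainty curve*, and define
$$n^*(\epsilon)=\min\{n\ge1:\ V(n)\le n\epsilon^2\}.$$

The curve is nonincreasing. Taking $\tilde\ell\equiv1/2$ and uniform $p$ shows that $V\le1/4$. Hence
$$n^*(\epsilon)\le\lceil1/(4\epsilon^2)\rceil,\qquad n^*(\epsilon)\le k\,n^*(\sqrt k\,\epsilon)\quad(k\in\mathbb N).\tag{1}$$

Throughout, $\Lambda=\lceil\log_2(2/\epsilon^2)\rceil$, and $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$, with $\alpha$ fixed.

## 3 The LUCE Evaluation Method

**Pilot stage.** LUCE first runs a pilot to obtain $(\tilde\ell,p)$. Thm. 2 describes the best choice.

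**Sampling stage.** We then use the signal of Zhou et al. [1]. Start with $\mathcal J_0=[N]$. At round $t$, draw $i_t\in\mathcal J_{t-1}$ with probabilities
$$q_t(j)=\frac1{2|\mathcal J_{t-1}|}+\frac{p_j}{2\sum_{k\in\mathcal J_{t-1}}p_k}.$$
Reveal its loss, set $\mathcal J_t=\mathcal J_{t-1}\setminus\{i_t\}$, and compute
$$Z_t=\frac{\ell_{i_t}-\tilde\ell_{i_t}}{Nq_t(i_t)},\qquad \hat S_t=\frac1N\Big(\sum_{s<t}\ell_{i_s}+\sum_{j\in\mathcal J_{t-1}}\tilde\ell_j\Big)+Z_t .$$

**Anytime-valid CIs.** For $i\ge1$, let $\theta_i=2^{-i-1}$ and $A_i=\log(2i(i+1)/\alpha)$. Let $Q_t=\sum_{s\le t}Z_s^2$. For $t<N$, the estimate $\hat R_t$ is the average of $\hat S_1,\dots,\hat S_t$, clipped to $[0,1]$. Its radius is
$$\rho_t=\frac1t\,\inf_{i\ge1}\Big(\theta_iQ_t+\frac{A_i}{\theta_i}\Big).$$
At $t=N$ we return $\hat R_N=R_N$ and $\rho_N=0$. This is a standard mixture $e$-process construction [13, 14].

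**Overall procedure.** LUCE samples until $\rho_t\le\epsilon$ or its budget is spent, and reports $\hat R_t\pm\rho_t$. For an i.i.d. pool, the Hoeffding correction of [1] extends the interval to the population risk.

## 4 Theoretical Analysis

All proofs are in App. B.

**Coverage and width.** The pilot affects the width of the intervals but not their validity.

**Theorem 1.** *For every pilot and every fixed pool,*
$$\Pr\big(|\hat R_t-R_N|\le\rho_t\text{ for all }1\le t\le N\big)\ge1-\alpha .$$
*Let $A(t)=A_{\lceil\log_2 2t\rceil}$. Under any law of the pool,*
$$\mathbb E(\hat R_t-R_N)^2\le\frac{2\,\mathbb EW}{t},\qquad \mathbb E\rho_t^2\le\frac{36A(t)\,\mathbb EW}{t}+\frac{128A(t)^2}{t^2}.$$

**The best surrogate and sampling rule.** Let $\bar{\mathcal P}_N$ be the closed convex hull of the laws of $D_N$ in the scenario. For $P\in\bar{\mathcal P}_N$ and $I\subset[N]$, let $\mu_j(I)$ and $\sigma_j(I)$ be the conditional mean and standard deviation of $\ell_j$, given all inputs and $(\ell_i)_{i\in I}$.

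**Theorem 2.** *We have*
$$V_N(n)=\sup_{P\in\bar{\mathcal P}_N}\ \inf\ \mathbb E_P\Big(\frac1N\sum_{j=1}^N\sigma_j(I)\Big)^2,$$
*where the infimum is over adaptive rules that label a set $I$ of at most $n$ items. For fixed $P$ and a fixed rule, the infimum of $\mathbb E_PW$ is approached by $\tilde\ell_j=\mu_j(I)$ and $p_j\propto\sigma_j(I)+\delta$ as $\delta\downarrow0$.*

A Bayesian evaluator should therefore spend its pilot labels on reducing the average posterior standard deviation.

**Estimating the mean reveals individual losses.** The next theorem is the first half of the converse.

**Theorem 3.** *Let $\epsilon\in(0,1]$, $n=n_{\rm est}(\epsilon)$ and $M\le\min\{N_0,\lceil\epsilon^{-2}\rceil\}$. There is a procedure for pools of size $M$ that uses at most $400(n+1)\Lambda^2$ labels and returns $v\in\mathbb R^M$ with*
$$\mathbb E_P\sum_{j=1}^M(v_j-\ell_j)^2\le5\epsilon^2M^2\qquad\text{for all }P\in\bar{\mathcal P}_M .$$

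If the reconstruction errors were centered and uncorrelated, this total would give a mean squared error of $5\epsilon^2$ for the average. Thus the reconstruction is accurate enough to account for the estimator's precision without any further cancellation.

**Optimal label complexity.** We can now state the main result.

**Theorem 4.** *For every scenario and all $\epsilon,\alpha\in(0,1/8]$ with $N_0\ge1/\epsilon$,*
$$\frac{c\,n^*(\epsilon)}{\Lambda^5}-1\ \le\ n_{\rm est}(\epsilon)\ \le\ 5\,n^*(\epsilon),\tag{2}$$
$$c\Big(\frac{n^*(\epsilon)}{\Lambda^6}+\frac1\epsilon\Big)\ \le\ n_{\rm cert}(\epsilon,\alpha)\ \le\ C\Big(n^*(\epsilon)+\frac1\epsilon\Big)\log\frac\Lambda\alpha .\tag{3}$$
*LUCE, with a suitable pilot, attains both upper bounds.*

In particular,
$$n_{\rm cert}=\tilde\Theta(n_{\rm est}+1/\epsilon).$$
If any method reaches precision $\epsilon$ with $n$ labels on pools of all sizes, then LUCE reaches it with $\tilde O(n+1/\epsilon)$ labels. The original method may be biased and may fail outside the scenario. The intervals of LUCE are anytime-valid on every pool.

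**A single pool size.** For distribution-free scenarios, one large pool size already forces the lower bound. Call a scenario of i.i.d. laws *closed under resampling* if it contains the i.i.d. law generated by the empirical distribution of every pool that it can produce. An example is the set of all laws with $\ell=h(x)$ for some $h$ in a given function class.

**Corollary 5.** *Let the scenario be closed under resampling and let $\epsilon\le1/8$. Suppose that, at one size $N\ge\epsilon^{-2}$, an $n$-label procedure estimates either $R_N$ or the population risk with mean squared error at most $\epsilon^2$ throughout the scenario. Then $n^*(\epsilon)\le C\Lambda^5(n+1)$.*

## 5 Applications

**Unknown model of the losses.** Suppose that the data are i.i.d. from one of $K$ known laws. These could be the parameter settings of an item-response model, or competing calibrations of several judges. Let $\bar\sigma$ be the largest value of $\mathbb E\sqrt{\mathrm{Var}(\ell\mid x)}$ among them.

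**Corollary 6.** *For $\epsilon\le1/8$,*
$$\frac{\bar\sigma^2}{\epsilon^2}\le n^*(\epsilon)\le C\Big(\frac{\bar\sigma^2}{\epsilon^2}+\frac{\sqrt{\log(eK)}}{\epsilon}\Big).$$

For $K=1$, this and Thm. 4 give the Godambe–Joshi rate, up to logarithms, against all procedures.

**Losses close to a hypothesis class.** Let $\mathcal L=\{0,1\}$, and let $\mathcal H$ have VC dimension $d\ge1$. For $\eta\in[0,1/2]$, consider all i.i.d. laws with $\min_{h\in\mathcal H}\Pr(h(x)\ne\ell)\le\eta$.

**Corollary 7.** *For $\epsilon\le1/8$,*
$$n^*(\epsilon)\le C\min\Big\{\frac1{\epsilon^2},\ \frac\eta{\epsilon^2}+\frac{\sqrt{d\Lambda}}\epsilon\Big\}.$$
*For all $d,\eta,\epsilon$, there is a class of VC dimension $d$ with $n^*(\epsilon)\ge c\min\{\epsilon^{-2},\ \eta/\epsilon^2+\sqrt d/\epsilon\}$.*

## 6 Conclusion

Up to polylogarithmic factors, the label cost of evaluation is the point where the uncertainty curve crosses the line $n\epsilon^2$. Distribution-free certification adds about $1/\epsilon$ labels. Surrogate correction with uncertainty-guided sampling attains this cost in every scenario, provided that both components are learned. The remaining design problem is the active-learning problem of Thm. 2. App. C discusses the scope of these statements.

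## A Additional discussions

### A.1 Related work

**Active and certifiable evaluation.** Learned surrogates and sampling rules appear in [2–4, 17]. Confidence sequences under non-uniform sampling without replacement appear in [1, 15, 16]. LUCE belongs to this family, and Thms. 1 and 2 use standard arguments. Our contribution is the converse, which shows that the family contains a near-optimal procedure in every scenario.

**Lower bounds.** Besides [5], existing limits concern uniform sampling [18], unbiased estimation under range constraints [19], and asymptotic efficiency under non-informative designs [20]. In numerical integration, approximation followed by Monte Carlo correction is rate-optimal on classical smoothness classes, a line of results that goes back to Bakhvalov; see [21]. Corollary 5 gives a statement of this kind for every function class, uniformly over the integration measure.

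### A.2 Comparison with Closely Related Techniques

Lemma 8 is a quantitative form of an observation from the Gap-Hamming literature [9–11]: a large subset of the cube is spread out in almost every direction. Reconstruction from noisy subset sums goes back to Dinur and Nissim [22]. That attack requests many sums. Here we pay for only two, and obtain the others by simulating the estimator on labels that are already known. The iteration that resolves the remaining subspace is of the type used by Krieg [23]. The union bound over labeled subsets in Lemma 9 is the compression argument of [12].

## B Detailed Proofs

### B.1 Proof of Theorem 1

Let $\mathbb E_{t-1}$ denote expectation given the pool, the pilot and the first $t-1$ draws. Since $q_t(j)\ge\max\{1/(2N),\,p_j/2\}$,
$$|Z_t|\le2,\qquad\mathbb E_{t-1}Z_t^2\le2W .$$
Also $\mathbb E_{t-1}Z_t=N^{-1}\sum_{j\in\mathcal J_{t-1}}(\ell_j-\tilde\ell_j)$, so
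$$\hat S_t-R_N=Z_t-\mathbb E_{t-1}Z_t .$$
These martingale differences are orthogonal, and clipping can only reduce the error. This gives the mean squared error bound.

For $z\ge-1/2$ we have $e^{z-z^2}\le1+z$. Hence, for $|\theta|\le1/4$,
$$\mathbb E_{t-1}e^{\theta(\hat S_t-R_N)-\theta^2Z_t^2}\le(1+\theta\,\mathbb E_{t-1}Z_t)\,e^{-\theta\mathbb E_{t-1}Z_t}\le1 .$$
It follows that
$$\mathcal K_t=\sum_{i\ge1}\sum_{\pm}\frac1{2i(i+1)}\exp\Big(\pm\theta_i\sum_{s\le t}(\hat S_s-R_N)-\theta_i^2Q_t\Big)$$
is a nonnegative supermartingale with $\mathcal K_0=1$. By Ville's inequality, it stays below $1/\alpha$ with probability at least $1-\alpha$. On that event every summand is below $1/\alpha$, which gives $|\hat R_t-R_N|\le\rho_t$ for all $t$.

For the width, put $A=A(t)>1$ and $\theta^*=\min\{1/4,\sqrt{A/Q_t}\}$. Since $Q_t\le4t$, we have $\theta^*\ge1/(4t)$. Some $i\le\lceil\log_22t\rceil$ therefore satisfies $\theta^*/2\le\theta_i\le\theta^*$. With this $i$,
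$$t\rho_t\le3\sqrt{AQ_t}+8A .$$
Squaring and using $\mathbb EQ_t\le2t\,\mathbb EW$ completes the proof. ∎

### B.2 Proof of Theorem 2

Fix $P$, the inputs and the pilot's random coins. Any possible history of labels occurs exactly when the losses on its index set $I$ take the recorded values. So the posterior given the history is $P$ conditioned on the inputs and on $(\ell_i)_{i\in I}$, even though $I$ is adaptive. The conditional expectation of $W$ is therefore
$$\sum_j\frac{\sigma_j(I)^2+(\mu_j(I)-\tilde\ell_j)^2}{N^2p_j}\ \ge\ \Big(\frac1N\sum_j\sigma_j(I)\Big)^2,$$
by Cauchy–Schwarz. The stated choices approach equality and have bounded $W$ on every pool.

It remains to exchange the infimum and the supremum. There are finitely many pools of size $N$. Each pilot with finite expected $W$ on every pool defines a vector of these expectations. The set of such vectors is convex, because pilots can be randomized. The pairing of this vector with $P$ is bilinear, and $\bar{\mathcal P}_N$ is compact and convex. Sion's minimax theorem [24] applies. ∎

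### B.3 Proof of Theorem 3

**Lemma 8.** *Let $\mathcal A\subset\{\pm1\}^M$ satisfy $|\mathcal A|\ge e^{-b}2^M$. Then the matrix $\Sigma=|\mathcal A|^{-1}\sum_{w\in\mathcal A}ww^\top$ has at most $131b$ eigenvalues below $1/2$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the corresponding eigenvectors, and let $r$ be its rank. Put
$$F(w)=r-\|\Pi w\|^2=-\sum_{i\ne j}\Pi_{ij}w_iw_j .$$
The average of $F$ over $\mathcal A$ is at least $r/2$. For $w$ uniform on the cube, Jensen's inequality on $\mathcal A$ gives
$$\mathbb Ee^{F(w)/32}\ge e^{r/64-b}.$$

Let $w'$ be an independent copy of $w$, and let $g$ be a standard Gaussian vector. The decoupling inequality [25, Thm. 6.1.1 and Rem. 6.1.3] states that, for convex $\Phi$,
$$\mathbb E\,\Phi\Big(\sum_{i\ne j}a_{ij}w_iw_j\Big)\le\mathbb E\,\Phi\Big(4\sum_{i,j}a_{ij}w_iw'_j\Big).$$
Applying it, and then using $\cosh z\le e^{z^2/2}$ twice,
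$$\mathbb Ee^{F(w)/32}\le\mathbb Ee^{-\langle w,\Pi w'\rangle/8}\le\mathbb Ee^{\|\Pi w'\|^2/128}=\mathbb Ee^{\langle\Pi g,w'\rangle/8}\le\mathbb Ee^{\|\Pi g\|^2/128}.$$
The last expression equals $(1-1/64)^{-r/2}\le e^{r/126}$. Thus $r(1/64-1/126)\le b$, so $r\le131b$. ∎

We now prove the theorem. Note that $M\le2^\Lambda$ and $2^{-\Lambda}\le\epsilon^2/2$.

**Step 1: Estimate one signed sum.** Draw $w$ uniformly from $\{\pm1\}^M$, and let $S_\pm=\{j:w_j=\pm1\}$. Run the $n$-label estimators for sizes $|S_+|$ and $|S_-|$ on these two sub-pools. Put
$$a(w)=|S_+|\hat R_+-|S_-|\hat R_- ,$$
where an empty part contributes zero. For fixed $w$, exchangeability shows that each sub-pool has the law of a pool of its size. By Minkowski's inequality,
$$\mathbb E\,(a(w)-\langle w,\ell\rangle)^2\le\epsilon^2M^2 .\tag{4}$$

**Step 2: Reuse the labels for other signs.** Pad the sequence of requested indices to length $2n$ by repeating index $1$. Fix the pool and the estimators' coins. The sequence is then a function of $w$, and its level sets partition the cube into at most $M^{2n}$ cells. Let $\mathcal A$ be the cell containing the realized $w$.

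We can compute $\mathcal A$, and $a(w')$ for every $w'\in\mathcal A$, without further labels. To do so, simulate Step 1 for each $w'$ with the same coins, and discard $w'$ as soon as a request departs from the recorded sequence.

Given the pool, the coins and $\mathcal A$, the vector $w$ is uniform on $\mathcal A$. Hence, by (4),
$$\mathcal E=\frac1{|\mathcal A|}\sum_{w'\in\mathcal A}(a(w')-\langle w',\ell\rangle)^2\quad\text{satisfies}\quad\mathbb E\,\mathcal E\le\epsilon^2M^2 .$$

The event $|\mathcal A|2^{-M}<M^{-2n}2^{-\Lambda}$ has probability at most $2^{-\Lambda}$. On this event we return $v=0$, which contributes at most $\epsilon^2M/2$ to the expected error.

Otherwise Lemma 8 applies with $b=(2n+1)\Lambda\log2$. Let $\Sigma$ and $\Pi$ be as in that lemma, and write $\Pi^\perp$ for the complementary projection. The rank of $\Pi$ satisfies $r\le91(2n+1)\Lambda$.

**Step 3: Recover the losses outside a subspace.** Let $u\in\mathbb R^M$ minimize $\sum_{w'\in\mathcal A}(a(w')-\langle w',u\rangle)^2$. The least-squares residual is orthogonal to all linear functions of $w'$, so
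$$(\ell-u)^\top\Sigma(\ell-u)\le\mathcal E .$$
Since $\Sigma\succeq\frac12\Pi^\perp$, we obtain
$$\gamma:=\|\Pi^\perp(\ell-u)\|^2\le2\mathcal E .$$

**Step 4: Resolve the subspace.** Put $v^0=\Pi^\perp u$. If $r=0$, return $v^0$, whose squared error is $\gamma$.

Otherwise let $\pi_j=\Pi_{jj}/r$, which defines a probability vector. For $k=1,\dots,\Lambda$, draw indices $j_1,\dots,j_{2r}$ independently from $\pi$, label them, and set
$$v^k=v^{k-1}+\frac1{2r}\sum_{s=1}^{2r}\frac{\ell_{j_s}-v^{k-1}_{j_s}}{\pi_{j_s}}\,\Pi e_{j_s},$$
where $e_j$ is the $j$th coordinate vector. Return $v=v^\Lambda$.

Write $z=\ell-v^{k-1}$. Since $\|\Pi e_j\|^2=\Pi_{jj}$, each summand has conditional mean $\Pi z$ and conditional second moment at most $r\|z\|^2$. The conditional expectation of $\|\Pi(\ell-v^k)\|^2$ is thus at most $\|z\|^2/2$. The updates do not change $\Pi^\perp v^k$.

Let $d_k$ be the expectation of $\|\ell-v^k\|^2$ over the draws in this step. We have shown that
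$$d_k\le\gamma+d_{k-1}/2,\qquad d_0\le\gamma+M .$$
Hence $d_\Lambda\le2\gamma+2^{-\Lambda}M$. Including the exceptional event of Step 2,
$$\mathbb E\|\ell-v\|^2\le4\epsilon^2M^2+\epsilon^2M\le5\epsilon^2M^2 .$$
The number of labels is at most $2n+2r\Lambda\le400(n+1)\Lambda^2$. The procedure does not depend on $P$, and its expected error is linear in $P$. The bound therefore holds on all of $\bar{\mathcal P}_M$. ∎

### B.4 From reconstruction to uncertainty

Let $\epsilon\in(0,1]$, and fix $N$ and $P\in\bar{\mathcal P}_N$. Put
$$m=400\,(n_{\rm est}(\epsilon)+1)\Lambda^2,\qquad B=16(m+1)\Lambda,\qquad M_0=\min\{N,\lceil\epsilon^{-2}\rceil\}.$$

For $B\le M\le M_0$, a *run at size $M$* proceeds as follows.

1. Draw an ordered uniform sample $T=(t_1,\dots,t_M)$ from $[N]$ without replacement.
2. Apply Thm. 3 to this sub-pool. Add labels if needed, so that the labeled set $I\subset T$ has exactly $m$ elements.
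3. Let $U\subset[N]$ consist of the $\lceil BN/M\rceil$ items with the largest $\sigma_j(I)$, breaking ties by index.

The sub-pool has the law of $D_M$, and posterior means minimize squared error. Thm. 3 therefore gives
$$\mathbb E\sum_{j\in T}\sigma_j(I)^2\le5\epsilon^2M^2 .\tag{5}$$
The next lemma extends this bound from $T$ to the whole pool outside $U$.

**Lemma 9.** *A run at size $M$ satisfies*
$$\mathbb E\,\frac1N\sum_{j\notin U}(\ell_j-\mu_j(I))^2\le21\epsilon^2M .$$

*Proof.* The set $U$ is determined by the observed history. The left side therefore equals $\mathbb E\,N^{-1}\sum_{j\notin U}\sigma_j(I)^2$.

Fix a pool of positive probability. For a fixed set $J\subset[M]$ of $m$ positions, let $I_J=\{t_i:i\in J\}$. Let $\lambda$ be the $\lceil BN/M\rceil$-th largest of the values $\sigma_j(I_J)^2$, and put
$$g_j=\min\{\sigma_j(I_J)^2,\lambda\},\qquad\bar g=\frac1N\sum_{j=1}^Ng_j\ \ge\ \frac{B\lambda}M .$$
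We claim that
$$\sum_{j\in T}g_j\ge\frac{M\bar g}4\tag{6}$$
except with probability $e^{-B/16}$.

To see this, condition on $(t_i)_{i\in J}$, which fixes $g$. The claim is trivial if $\lambda=0$, so assume $\lambda>0$. The other $M-m\ge M/2$ entries of $T$ are a uniform sample without replacement from $[N]\setminus I_J$. The mean of $g$ on that set is at least $\bar g$, because $g$ vanishes on $I_J$.

Thus $X=\sum_{j\in T}g_j/\lambda$ is a sum of sampled values in $[0,1]$, with
$$\mathbb EX\ge\frac{M\bar g}{2\lambda}\ge\frac B2 .$$
Chernoff's bound $\Pr(X<\mathbb EX/2)\le e^{-\mathbb EX/8}$ holds without replacement by [26, Thm. 4]. This proves the claim.

There are at most $M^m\le2^{\Lambda m}$ sets $J$. So (6) holds for all of them, except with probability $2^{\Lambda m}e^{-B/16}\le\epsilon^2$. In particular, it then holds for the positions that the run actually labels. For these positions, $g_j=\sigma_j(I)^2$ whenever $j\notin U$, and so
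$$\frac1N\sum_{j\notin U}\sigma_j(I)^2\le\bar g\le\frac4M\sum_{j\in T}\sigma_j(I)^2 .$$
The left side is always at most one. By (5), its expectation is at most $20\epsilon^2M+\epsilon^2\le21\epsilon^2M$. ∎

### B.5 Proof of Theorem 4

**Step 1: Upper bounds.** Write $n^*=n^*(\epsilon)$. For each $N$, choose an $n^*$-label pilot with $\sup_P\mathbb E_PW\le2n^*\epsilon^2$. If the sampling stage exhausts the pool, its output is exact. Otherwise we apply Thm. 1.

Taking $t=4n^*$ gives $n_{\rm est}\le5n^*$.

For certification, take $t=\lceil C_1(n^*+1/\epsilon)\log(\Lambda/\alpha)\rceil$. By (1), $n^*+1/\epsilon\le2^\Lambda$, so $A(t)=O(\log(\Lambda/\alpha)+\log\log C_1)$. For a large enough absolute constant $C_1$,
$$t\ge200A(t)(n^*+1/\epsilon).$$
Thm. 1 then gives $\mathbb E\rho_t^2\le\epsilon^2$.

**Step 2: Lower bound for estimation.** This step holds for every $\epsilon\in(0,1]$. Keep the notation of App. B.4, and put
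$$n_1=84(\Lambda+1)^2B\le C\Lambda^5(n_{\rm est}(\epsilon)+1).$$
For each $N$ and each $P\in\bar{\mathcal P}_N$, we construct an $n_1$-label pilot with $\mathbb E_PW\le n_1\epsilon^2$. By Thm. 2, this gives $V(n_1)\le n_1\epsilon^2$, and hence $n^*(\epsilon)\le n_1$.

Suppose first that $M_0\le B$. If $N\le B$, label the whole pool and obtain $W=0$. Otherwise $B\ge\epsilon^{-2}$, and the trivial pilot has $W\le1/4\le n_1\epsilon^2$.

Now suppose that $M_0>B$. Define $M_l=\max\{B,\lceil M_{l-1}/2\rceil\}$, and stop at the first $L$ with $M_L=B$. Then $L\le\Lambda$.

Perform independent runs at sizes $M_0,\dots,M_L$, using at most $(L+1)m\le n_1$ labels. Let $U_l$ and $\mu^l$ be the uncertain set and the posterior-mean vector of run $l$. We have
$$|U_l|\le2BN/M_l,\qquad U_L=[N].$$

Let $p$ be the average of the uniform distributions on $U_0,\dots,U_L$. Let $l(j)$ be the least $l$ with $j\in U_l$, and set
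$$\tilde\ell_j=\mu_j^{\max\{l(j)-1,\,0\}} .$$
Then $1/p_j\le(L+1)|U_{l(j)}|$. Moreover, $l(j)=l\ge1$ implies $j\notin U_{l-1}$. Therefore
$$W\le(L+1)\Bigg[\frac{2B}{M_0}\cdot\frac1N\sum_{j=1}^N(\ell_j-\mu_j^0)^2+\sum_{l=1}^L\frac{2B}{M_l}\cdot\frac1N\sum_{j\notin U_{l-1}}(\ell_j-\mu_j^{l-1})^2\Bigg].$$

The first average has expectation at most $5\epsilon^2M_0$. This follows from (5) if $M_0=N$, and from $\epsilon^2M_0\ge1$ otherwise. By Lemma 9, the average in term $l$ has expectation at most $21\epsilon^2M_{l-1}\le42\epsilon^2M_l$. Hence
$$\mathbb E_PW\le(L+1)(10+84L)B\epsilon^2\le n_1\epsilon^2 .$$
This proves (2).

**Step 3: Certification needs $c/\epsilon$ labels.** Let $N=\lfloor1/(8\epsilon)\rfloor$. Suppose that a procedure with coverage on every pool uses at most $N/4$ labels.

On any fixed pool, some item $j$ is labeled with probability at most $1/4$. Replace $\ell_j$ by whichever of $0$ and $1$ is farther from it. This changes $R_N$ by at least $1/(2N)$.

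With the same coins, the runs on the two pools agree unless $j$ is labeled. So the interval on the original pool contains both risks with probability at least $1-2\alpha-1/4\ge1/2$. In that case $\rho\ge1/(4N)\ge2\epsilon$. Hence $\mathbb E\rho^2\ge2\epsilon^2$ on every pool, and we conclude that
$$n_{\rm cert}(\epsilon,\alpha)>\frac N4\ge\frac1{64\epsilon}.$$

**Step 4: A certificate yields an estimator.** Let $k=O(\Lambda)$ be an odd integer with $e^{-k/32}\le\epsilon^2$. Run a certifying procedure $k$ times on the same pool with independent coins. Let $\rho^{(1)},\dots,\rho^{(k)}$ be the radii, and let $\hat R$ be the median of the centers.

Each interval covers $R_N$ with probability at least $7/8$. By Hoeffding's inequality, at least $3k/4$ of them do so, except with probability $\epsilon^2$. At least $k/2$ centers are as far from $R_N$ as the median is. Outside the exceptional event, at least $k/4$ radii are therefore at least $|\hat R-R_N|$. Thus
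$$\mathbb E(\hat R-R_N)^2\le\frac4k\sum_{i=1}^k\mathbb E(\rho^{(i)})^2+\epsilon^2\le5\epsilon^2 .$$
So $n_{\rm est}(\sqrt5\,\epsilon)\le k\,n_{\rm cert}(\epsilon,\alpha)$. By (1), Step 2, and $n_{\rm cert}\ge1$,
$$n^*(\epsilon)\le5\,n^*(\sqrt5\,\epsilon)\le C\Lambda^6\,n_{\rm cert}(\epsilon,\alpha).$$
Together with Step 3, this proves (3). ∎

### B.6 Proofs of Corollaries 5–7

**Corollary 5.** Given a pool of any size $M$ from the scenario, draw $N$ items from it with replacement and run the procedure on them. Each request costs at most one original label.

Conditional on the original pool, the resampled pool has a law in the scenario, and its population risk is $R_M$. Its own pool risk differs from $R_M$ by at most $1/(2\sqrt N)\le\epsilon/2$ in root mean square. Hence $n_{\rm est}(2\epsilon)\le n$. Now apply (1) and Step 2 of App. B.5. ∎

**Corollary 6.** Index the laws by $\theta\in[K]$, and write $s_\theta(x)$ for the conditional standard deviation of the loss under law $\theta$.

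Under a single law, a label does not change the posterior of any other item. Letting $N\to\infty$ in Thm. 2 gives $V(n)\ge\bar\sigma^2$. This proves the lower bound.

For the upper bound we may assume $N>n$, since otherwise $V_N(n)=0$. Each $P\in\bar{\mathcal P}_N$ is a mixture over $\theta$. Draw $\tau$ uniformly from $\{0,\dots,n-1\}$ and label the first $\tau$ items.

For $j>\tau$, let $f_j$ be the conditional law of $\ell_j$ given $(\theta,x_j)$, and let $\hat f_j$ be its posterior predictive law. Put
$$h_j^2=\sum_{z\in\mathcal L}\Big(\sqrt{f_j(z)}-\sqrt{\hat f_j(z)}\Big)^2\le\mathrm{KL}(f_j\,\|\,\hat f_j).$$
By exchangeability and the chain rule for mutual information,
$$\mathbb E\,\frac1N\sum_{j>\tau}h_j^2\le\frac1n\,I(\theta;\ell_1,\dots,\ell_n\mid x_1,\dots,x_N)\le\frac{\log K}n .$$

Pointwise, $\hat f_j\le2f_j+2\big(\sqrt{\hat f_j}-\sqrt{f_j}\big)^2$. Multiply by the squared distance from the mean of $f_j$ and sum over $\mathcal L$. This gives
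$$\sigma_j(I)^2\le2s_\theta(x_j)^2+2h_j^2 .$$
Consequently,
$$\mathbb E\Big(\frac1N\sum_j\sigma_j(I)\Big)^2\le4\Big(\bar\sigma^2+\frac1{4N}\Big)+\frac{4\log K}n .$$
Thus $V(n)\le4\bar\sigma^2+4\log(eK)/n$, which gives the upper bound. ∎

**Corollary 7.** On $n$ i.i.d. examples, an empirical risk minimizer over $\mathcal H$ has expected error at most $2\eta+Cd\log(n+1)/n$ [27, Sec. 5.1].

Label the first $n$ items. Use their losses as their own surrogates, use the minimizer on the other items, and take $p$ uniform. This gives
$$V(n)\le2\eta+\frac{Cd\log(n+1)}n .$$
Together with (1), this proves the upper bound.

For the lower bound, let $g=\max\{4,\lceil1/(\epsilon\sqrt d)\rceil\}$ and $\mathcal X=[d]\times[g]$. Let $\mathcal H$ consist of the functions with exactly one $1$ in each row. Its VC dimension is $d$.

Flipping the values of one fixed $h\in\mathcal H$ independently with probability $\eta$ gives a law in the scenario. As in Corollary 6, $n^*\ge\eta(1-\eta)/\epsilon^2$.

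Next take uniform inputs and $\ell=h(x)$, with $h$ uniform on $\mathcal H$. For large $N$, with probability at least $1/2$, every point of $\mathcal X$ has pool frequency at least $1/(2dg)$. Condition on such inputs.

Call a row *open* if its $1$ has not been found and at most $g/2$ of its points have been labeled. An open row has $u\ge g/2\ge2$ unlabeled points, each with posterior variance at least $1/(2u)$. Their standard deviations sum to at least $\sqrt g/2$.

A label in an open row finds the $1$ with conditional probability at most $2/g$. Also, at most $2n/g$ rows receive more than $g/2$ labels. So for $n\le dg/8$, the expected number of open rows is at least $d-4n/g\ge d/2$. The expected average standard deviation over the pool is then at least
$$\frac1{2dg}\cdot\frac d2\cdot\frac{\sqrt g}2=\frac1{8\sqrt g}.$$
By Jensen's inequality and Thm. 2, $V(n)\ge1/(128g)$ for all $n\le dg/8$. Therefore
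$$n^*\ge\min\Big\{\frac{dg}8,\ \frac1{128g\epsilon^2}\Big\}\ge c\min\Big\{\frac{\sqrt d}\epsilon,\ \frac1{\epsilon^2}\Big\}.$$
Combining the two lower bounds completes the proof. ∎

## C Limitations and discussion

**Pool size.** Thm. 4 concerns a budget that works for every pool size. This requirement cannot be dropped in general.

For example, take a benchmark of $K\ge\epsilon^{-2}$ identifiable pairs with losses $(b_i,1-b_i)$, where the $b_i$ are independent fair bits. Thm. 2 gives $V(n)\ge1/16$ for $n\le K/2$, so $n^*$ is of order $\epsilon^{-2}$. The complete benchmark can nevertheless be certified with $O(\log(1/\alpha)/\epsilon)$ labels. Sample pairs at random, report $1/2\pm\epsilon$ if each sums to one, and report $[0,1]$ otherwise. This is valid because $|R_N-1/2|>\epsilon$ forces more than a $2\epsilon$ fraction of the pairs to fail the check. Random sub-pools break the pairs and remove the advantage. Corollary 5 covers scenarios in which such exceptions cannot occur.

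**Computation and cost.** Our results count labels. Finding an optimal pilot and computing posteriors can be expensive, and the reduction in Thm. 3 enumerates sign patterns. Model outputs are treated as free, so the characterization does not cover the total cost of several priced judges.

**Precision criterion and logarithmic factors.** The lower bounds concern fixed budgets and mean squared error or radius. We do not characterize expected stopping times, although Thm. 1 and Markov's inequality bound the quantiles of the stopping time of LUCE. We have not optimized the constants or the powers of $\Lambda$, and they may matter at practical precisions. We report no experiments.
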